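\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{\bf Limits of Bubble Tagging: A Phase Transition in the Stochastic Nonlinear Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stochastic nonlinear autoregressive model of Yang, Li and Zhang, a bubble grows at a rate $\phi>1$ until a latent switch ends it, and an old bubble is expected to be easy to tag. We determine how far this holds over all positive innovation densities with zero mean and finite variance. The task is to decide whether a bubble of age $k$ continues or collapses, given the whole path, the parameters and the density. The smallest sum of the two error probabilities has a worst case of order $(2-\phi)_++1/k$, uniformly in $\phi>1$ and $k\ge1$. Thus a guarantee that vanishes with age, uniformly in the density, exists if and only if $\phi\ge2$. For fixed $\phi>2$ the worst case is $1/(k+2)+O(k^{-2})$, and the same holds for every fixed $\phi>1$ if the innovations are symmetric. In the symmetric class, a residual-based rule that uses only $\phi$ attains the order $1/k$, whereas the best null-based rule has a worst case of order $\log k/k$. For a fixed bounded density, the worst geometric rate is $\min(1,2/\phi)$. At the root fitted to the Hang Seng Index, the worst-case error exceeds $0.45$ at every age.
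\end{abstract}

\section{Introduction}\label{sec:intro}

A bubble that has lasted for a long time should be large, and the collapse of a large bubble should be hard to miss. This idea underlies much of the work on dating bubbles. The consistency results of \cite{PSY} and \cite{KS}, for example, concern an explosive episode whose length grows with the sample. In the stochastic models that go back to \cite{BW} and \cite{Evans}, episodes start and end at random, and one needs to know how the accuracy of a tag depends on the age of the bubble.

\cite{YLZ} address this question in their stochastic nonlinear autoregressive (SNAR) model
\begin{equation}\label{model}
y_t=s_t\phi|y_{t-1}|+\eps_t,\qquad t\in\mathbb Z.
\end{equation}
Here $\{\eps_t\}$ is i.i.d.\ with density $f$, and $\{s_t\}$ is an independent i.i.d.\ binary sequence with $\Pb(s_t=1)=p$. We take $\phi>1$ and $0<p<1$ throughout. The absolute value keeps bubbles positive. It distinguishes \eqref{model} from the linear model studied by \cite{JL}.

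Yang, Li and Zhang propose a residual-based and a null-based method for tagging $s_t$. Their Propositions 1 and 2\footnote{Numbers of propositions, rules and assumptions refer to the arXiv version of their paper.} express the probability of a correct tag through the pure bubble process
\begin{equation}\label{z}
z_0=\eps_0,\qquad z_k=\phi|z_{k-1}|+\eps_k,\quad k\ge1,
\end{equation}
the first of them under symmetry of $f$. They anticipate that this probability tends to one with $k$. No rate is given, and it is left open whether other methods could do better. We answer both questions. The error of a rule is measured by the sum of its two error probabilities for a bubble of age $k$, and our contributions are the following.

First, we find the order of the optimal error in the worst case over the densities that \cite{YLZ} allow. It is $(2-\phi)_++1/k$, with absolute constants. The lower bound applies to every rule, even one that knows $(\phi,p,f)$ and sees the entire path. The upper bound is attained by the likelihood ratio rule for any density. For $\phi<2$, skewed innovations can hold a bubble at the size of the noise for an arbitrarily long time. For $\phi\ge2$, including the critical value, the optimal error is $O(1/k)$ whatever the density.

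Second, we obtain the exact leading term $1/(k+2)$ when $\phi>2$, and when $\phi>1$ and $f$ is symmetric.

Third, we rank the two methods of \cite{YLZ} over symmetric densities, with $\phi$ known. Their Rule 2 attains the optimal order $1/k$ without knowledge of $f$. The null-based method loses a factor $\log k$, and so does every rule that looks only at $y_t$.

Fourth, we prove that the optimal error does tend to zero for each fixed admissible density. Over bounded densities, its worst geometric rate is $\min(1,2/\phi)$.

Several ingredients have a long history. The recursion \eqref{z} is the absolute autoregression of \cite{Tong} and \cite{LiTong}, and for $\phi=1$ and negative innovations $|z_k|$ is the absolute difference chain studied by \cite{Knight}. With a constant negative innovation it is a tent map. It is classical that such a map preserves an interval when its slope is at most two and loses mass geometrically otherwise. Our use of transfer operators and of the growth of intervals comes from that literature \citep{LY,PY}. We also reverse time to obtain a persistence problem for a contracting autoregression. \cite{VW} use a related link between persistence and expanding maps, and \cite{ABRS} treat persistence with uniform innovations. These works concern particular maps or innovation laws. The difficulty here is to bound the error for all densities at once, including those that are nearly atomic or spread over many scales. For this we also use the reduction of a density to uniform laws, in the spirit of \cite{Rogozin}, a comparison with records under a trend \citep{BR}, and a Littlewood--Offord argument \citep{Erdos}. We know of no earlier lower bound or uniform upper bound for tagging in \eqref{model}.

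Section \ref{sec:error} defines the tagging error. Section \ref{sec:worst} gives the worst-case bounds, Section \ref{sec:methods} compares the two methods, and Section \ref{sec:fixed} treats a fixed density. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Tagging Error in the SNAR Model}\label{sec:error}

We use the condition on $f$ in Assumption 1 of \cite{YLZ}.

\begin{assumption}\label{ass}
The density $f$ is positive on $\mathbb R$ and has zero mean and finite variance.
\end{assumption}

Let $\cF$ be the class of these densities and $\cF_s$ its symmetric members. The process $\{y_t\}$ is the stationary solution of \eqref{model}, obtained by iterating from the most recent time with $s_t=0$.

A bubble of age $k$ is present at time $t-1$ on the event
\[
B_k=\{s_{t-k-1}=0,\ s_{t-k}=\dots=s_{t-1}=1\}.
\]
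Given $B_k$, the variable $y_{t-1}$ has the law of $z_k$. A \emph{rule} $\widehat s_t$ is a $\{0,1\}$-valued function of the whole path $\{y_j:j\in\mathbb Z\}$. It may be randomized and may depend on $(\phi,p,f,k)$. Its error is
\[
R_k(\widehat s_t)=\Pb(\widehat s_t=1\mid B_k,\,s_t=0)+\Pb(\widehat s_t=0\mid B_k,\,s_t=1).
\]
A rule that ignores the data has error one. Let $R_k^*(f)$ be the infimum of $R_k$ over all rules, and $R_k^0(f)$ its infimum over rules that use the path only through $y_t$. Write $f_k$ for the density of $z_k$, and define the overlap
\[
\omega_f(x)=\int\min\{f(y),f(y-x)\}\,dy .
\]

\begin{proposition}\label{prop:opt}
For any density $f$ and any $k\ge1$,
\[
R_k^*(f)=\E\,\omega_f(\phi|z_k|),\qquad R_k^0(f)=\int\min\{f(y),f_{k+1}(y)\}\,dy .
\]
The rule $\widehat s_t=I\{f(y_t-\phi|y_{t-1}|)>f(y_t)\}$ attains $R_k^*(f)$ for every $k$.
\end{proposition}

\textbf{Remark 1}. The optimal error does not depend on $p$. The smallest misclassification probability given $B_k$ lies between $\min(p,1-p)R_k^*(f)$ and $\max(p,1-p)R_k^*(f)$. For fixed $p$, the orders found below therefore apply to that criterion too.

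\section{Worst-Case Bounds for Bubble Tagging}\label{sec:worst}

Define
\[
\cR_k(\phi)=\sup_{f\in\cF}R_k^*(f),\qquad \cR_k^s(\phi)=\sup_{f\in\cF_s}R_k^*(f).
\]
The first quantity is the best error guarantee that can be derived from Assumption \ref{ass}. Our main result gives its order.

\begin{theorem}\label{thm:main}
There are absolute constants $0<c<C<\infty$ such that, for all $\phi>1$ and $k\ge1$,
\[
c\Big\{(2-\phi)_++\frac1k\Big\}\le\cR_k(\phi)\le C\Big\{(2-\phi)_++\frac1k\Big\}.
\]
The upper bound holds for $R_k^*(f)$ with any density $f$.
\end{theorem}

The threshold comes from a count of preimages. Each step of \eqref{z} stretches the line by $\phi$ and folds it once, so the supremum of a density is multiplied by at most $2/\phi$. For $\phi>2$ this is a contraction, and we can identify the constant. Symmetry makes the fold harmless and has the same effect for every $\phi>1$.

\begin{theorem}\label{thm:exact}
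Let $k\ge1$.
\begin{enumerate}
\item[(i)] For every $\phi>1$, $\cR_k(\phi)\ge\cR_k^s(\phi)\ge1/(k+2)$. Symmetric unimodal densities suffice for this bound.
\item[(ii)] Suppose that $\phi>2$, $f$ is any density and $r=2/\phi$, or that $\phi>1$, $f$ is any symmetric density and $r=1/\phi$. Then
\[
R_k^*(f)\le\frac1{k+2}+\frac{2r}{(1-r)^2(k+2)^2}.
\]
\end{enumerate}
\end{theorem}

The term $1/(k+2)$ is the probability that the new innovation is the largest of the $k+2$ innovations involved. When the innovations range over many scales, such an innovation hides the bubble.

\textbf{Remark 2}. At $\phi=2$ the count of preimages gives no decay, and this is the hard case of Theorem \ref{thm:main}. The proof balances two effects. If the innovations have a small spread $\kappa$ relative to a negative median, a bubble can stay bounded for about $1/\kappa$ steps. During that time, however, it is spread over a range much wider than the noise, and its collapse is hidden with probability of order at most $\kappa$ only.

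\textbf{Remark 3}. The existence of a density cannot be dropped at $\phi=2$. Let $\eps_t$ equal $-3$ or $-5$ with equal probabilities. With probability $1/2$ we have $|z_0|=3$, and then $|z_k|$ is uniform on $\{1,3\}$ for all $k\ge1$. When $|y_{t-1}|=1$, the next observation is uniform on $\{-3,-5\}$ after a collapse and on $\{-1,-3\}$ otherwise. These laws have overlap $1/2$, so every rule has error at least $1/8$ at every age.

\section{Residual-Based and Null-Based Methods}\label{sec:methods}

The optimal rule requires $f$. Rule 2 of \cite{YLZ}, evaluated at the true $\phi$, does not. It is
\[
\widehat s_t^{\,(2)}=I(y_t\ge\phi|y_{t-1}|/2).
\]
Their null-based rule is $I(y_t>x)$ for a threshold $x$. The next theorem compares them.

\begin{theorem}\label{thm:rules}
Let $\phi>1$. There are constants $c>0$ and $C_\phi<\infty$ such that, for all $k\ge1$:
\begin{enumerate}
\item[(i)] $R_k(\widehat s_t^{\,(2)})\le C_\phi/k$ for every symmetric density $f$;
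\item[(ii)] $c\log(k+1)/k\le\sup_{f\in\cF_s}R_k^0(f)\le C_\phi\log(k+1)/k$.
\end{enumerate}
The upper bound in (ii) is attained by the null-based rule, with a threshold depending on $(\phi,f,k)$.
\end{theorem}

\textbf{Remark 4}. Rule 2 was derived from a normal likelihood. By Theorems \ref{thm:exact} and \ref{thm:rules}, it is minimax in order over all of $\cF_s$. For symmetric unimodal $f$ its error equals $R_k^*(f)$, so over that subclass it also attains the leading term $1/(k+2)$.

\section{Tagging under a Fixed Innovation Density}\label{sec:fixed}

The least favorable densities above depend on $k$. The threshold at two remains visible when $f$ is held fixed.

\begin{theorem}\label{thm:fixed}
Let $\phi>1$.
\begin{enumerate}
\item[(i)] For every $f\in\cF$, $z_k\to\infty$ almost surely and $R_k^*(f)\to0$.
\item[(ii)] If $f\in\cF$ is bounded, then $R_k^*(f)\le2\|f\|_\infty\E|\eps_1|\,(2/\phi)^{k+1}$. If $f$ is also symmetric, then $R_k^*(f)\le4\|f\|_\infty\E|\eps_1|\,\phi^{-k-1}$.
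\item[(iii)] For every $0<\lambda<\min(1,2/\phi)$ there are a bounded $f\in\cF$ and a constant $c_f>0$ such that $R_k^*(f)\ge c_f\lambda^k$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

Part (i) confirms the convergence anticipated by \cite{YLZ}. Parts (ii) and (iii) show that the supremum of $\limsup_kR_k^*(f)^{1/k}$ over bounded $f\in\cF$ is exactly $\min(1,2/\phi)$. The natural rate $\phi^{-k}$, which holds under symmetry, therefore fails in general for every $\phi>1$.

\section{An Example}\label{sec:example}

Let $1<\phi<2$ and let $g_\phi$ be the uniform density on $[-1,1-\phi]$. Under this density $|z_k|$ never leaves $[0,1]$, although the root is explosive. Mixing $g_\phi$ with a rare, large and typically positive shock gives a member of $\cF$ with nearly the same behavior over any prescribed horizon. This is the construction behind the term $(2-\phi)_+$ in Theorem \ref{thm:main}. For roots near one it gives an explicit bound.

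\begin{proposition}\label{prop:explicit}
For $1<\phi<2$ and all $k\ge1$, $\ \cR_k(\phi)\ge1-\phi^2/\{2(2-\phi)\}$.
\end{proposition}

For the monthly Hang Seng Index, \cite{YLZ} estimate $\phi$ to be $1.026$. Proposition \ref{prop:explicit} gives $\cR_k(1.026)>0.459$ for every $k$. This does not say that the innovations of that series are unfavorable. It says that Assumption \ref{ass} and the age of a bubble cannot certify a tag at this root. A further restriction on $f$ is needed, and by Theorem \ref{thm:exact} symmetry is one that works.

\section{Conclusions}\label{sec:conclusion}

Under the innovation assumption of the SNAR model, the best guarantee for tagging a bubble of age $k$ has order $(2-\phi)_++1/k$. Below the root two, age gives no vanishing guarantee. Symmetry restores the order $1/k$ at every explosive root, and in that class the residual-based method is better than the null-based one by a logarithmic factor in the worst case.

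Our upper bounds treat $\phi$, and in some cases $f$, as known. The lower bounds apply equally when these are estimated, but we have not quantified the additional cost of estimation. We have also not determined the exact constant at $\phi=2$, or the limiting value of $\cR_k(\phi)$ for $\phi<2$.

\appendix
\section{Technical Proofs}

Below, $c$ and $C$ are positive absolute constants, unless stated otherwise, whose values may change. For a set $A$, $|A|$ is its Lebesgue measure. The variable $\eps$ has density $f$ and is independent of the other variables in any expression in which it occurs.

\subsection{Proof of Proposition \ref{prop:opt}}

Compare the laws of the path given $B_k\cap\{s_t=0\}$ and given $B_k\cap\{s_t=1\}$. The past $\{y_j:j<t\}$ has the same law under both. The future, given $\{y_j:j\le t\}$, has the same conditional law under both. Given the past, $y_t$ has density $f$ under the first and $f(\cdot-\phi|y_{t-1}|)$ under the second. The Neyman--Pearson lemma gives the optimal rule and its error. The marginal densities of $y_t$ are $f$ and $f_{k+1}$, which gives $R_k^0(f)$. \hfill$\square$

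\subsection{Preliminary Facts}

(a) \emph{Folding.} If $Z$ has a possibly defective density bounded by $\beta$, then $\phi|Z|+x$ has a density bounded by $2\beta/\phi$, for any constant $x$.

\medskip\noindent
(b) \emph{Symmetry.} If $f$ is symmetric, then $|\phi|x|+\eps|$ and $|\phi x+\eps|$ have the same law. By induction, $\phi|z_k|$ has the law of $|S_k|$, where $S_k=\sum_{j=1}^{k+1}\phi^j\eps_j$.

\medskip\noindent
(c) \emph{Overlap.} The function $\omega_f$ is even. Splitting its integral at $x/2$ gives $\omega_f(x)\le\Pb(|\eps|>|x|/2)$, with equality if $f$ is symmetric and unimodal.

\medskip\noindent
(d) \emph{Level sets.} Let $A_\ell=\{f>\ell\}$ for $\ell>0$. A draw from $f$ is obtained by drawing a level $\ell$ with density $|A_\ell|$ and then a uniform point of $A_\ell$. The distribution function of the level is
\[
u(\ell)=\int\min(f,\ell)\ \ge\ \ell|A_\ell|,
\]
and $u(\ell)$ is uniform on $(0,1)$ when $\ell$ is random. With $\omega_A(x)=|A\cap(A+x)|/|A|$, we have
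\begin{equation}\label{layer}
\omega_f(x)=\int_0^\infty\omega_{A_\ell}(x)\,|A_\ell|\,d\ell,\qquad 0\le\omega_A\le1,\qquad\int\omega_A(x)\,dx=|A|.
\end{equation}

\medskip\noindent
(e) \emph{Passing to $\cF$.} Let $g$ be a bounded, compactly supported density with mean $\mu$, and let $0<\eta<1$. The mixture
\[
f=(1-\eta)g+\eta\,\mathcal N\big(-(1-\eta)\mu/\eta,\,1\big)
\]
is bounded and belongs to $\cF$. It is symmetric and unimodal if $g$ is. Since $f\ge(1-\eta)g$, Proposition \ref{prop:opt} gives
\[
R_k^*(f)\ge(1-\eta)^{k+2}R_k^*(g),\qquad R_k^0(f)\ge(1-\eta)^{k+2}R_k^0(g).
\]
Letting $\eta\to0$, we may use $g$ itself in lower bounds for the suprema.

\medskip\noindent
(f) \emph{Time reversal.} If $Z$ has density $g$, then $\phi|Z|+\eps$ has density
\[
\cL g(y)=\frac1\phi\,\E\Big[g\Big(\frac{y-\eps}\phi\Big)+g\Big(-\frac{y-\eps}\phi\Big);\ \eps<y\Big].
\]
We use this formula for all nonnegative $g$. Let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of the innovations, and put
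\[
U_1=\frac{y-\eps_1}\phi,\qquad U_{i+1}=\frac{\xi_iU_i-\eps_{i+1}}\phi,\qquad\tau=\min\{i:U_i\le0\}.
\]
We say that the chain is killed at $\tau$. Iterating the formula gives
\begin{equation}\label{dual}
\cL^ng(y)=(2/\phi)^n\,\E_y\{g(\xi_nU_n);\ \tau>n\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:exact}}

(i) For $L>0$ let
\begin{equation}\label{gL}
h_L(x)=\frac{I(|x|\le e^L-1)}{2L(1+|x|)}.
\end{equation}
This density is symmetric and unimodal, and under it $\log(1+|\eps|)/L$ is uniform on $(0,1)$. Put $D=(k+1)\phi^{k+1}$, so that $\phi|z_k|\le D\max_{0\le j\le k}|\eps_j|$. By (c),
\[
R_k^*(h_L)\ge\Pb\Big\{\log(1+|\eps|)>\log D+\max_{0\le j\le k}\log(1+|\eps_j|)\Big\}.
\]
The right side tends to $1/(k+2)$ as $L\to\infty$. Now apply (e).

(ii) Generate the innovations as in (d). For $1\le i\le k+1$, let $V_i$ be the measure of the level set of $\eps_{k+1-i}$. Given all the levels and all the other innovations, $z_{k+1-i}$ has density at most $1/V_i$. By (a), given the levels, $\phi|z_k|$ has density at most $\min_ir^i/V_i$ with $r=2/\phi$. In the symmetric case $R_k^*(f)=\E\omega_f(S_k)$, and the same bound holds for the conditional density of $S_k$ with $r=1/\phi$, after relabeling the innovations.

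Let $V$ be an independent copy of $V_1$, and let $W$ be an independent uniform variable on $(0,1)$. By \eqref{layer},
\[
R_k^*(f)\le\E\min\Big(1,\ \min_i\frac{r^iV}{V_i}\Big)=\Pb(WV_i<r^iV\text{ for all }1\le i\le k+1).
\]
Let $G=\max\{i\ge0:r^i>W\}$, so that $\Pb(G\ge i)=r^i$. On the last event, $V>V_i$ for all $G<i\le k+1$. Given $G$, exchangeability bounds the probability of this by $1/\max(1,N-G)$, where $N=k+2$. Further,
\[
\frac1{\max(1,N-G)}\le\frac1N+\frac{G(G+1)}{N^2}.
\]
This is clear for $G\ge N$, and for $G<N$ it follows from $(N-G)(G+1)\ge N$. Finally, $\E\,G(G+1)=2r/(1-r)^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}

For $\phi<3/2$ or $k=1$ the bound $R_k^*\le1$ suffices, and for $\phi>3$ Theorem \ref{thm:exact}(ii) applies. Assume therefore that $3/2\le\phi\le3$ and $k\ge2$, and put $\delta=|\phi-2|$ and $r=2/\phi$. We will use $\sum_{i\ge1}\phi^{-i}\le2$ and $m\le\phi^m$ for integers $m\ge0$.

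Fix a median of $f$. Multiplying the innovations by a positive constant does not change $R_k^*$. So, if the median is negative, we may assume that it equals $-1$. Write $\zeta=\eps+1$ and $\zeta_j=\eps_j+1$, and define
\[
\kappa=\begin{cases}\E\min(|\zeta|,1),&\text{if the median is $-1$},\\ 1,&\text{if the median is nonnegative}.\end{cases}
\]
Set
\[
n=\Big\lfloor\min\Big\{\frac k2,\ \frac1{(2-\phi)_+}\Big\}\Big\rfloor\ge1,\qquad\rho=\max(\kappa,\delta,1/n)\le1.
\]
Then $\max(r,1)^n\le3$. It is enough to prove that $R_k^*(f)\le C/n$. The first lemma shows that a large $\rho$ forces densities to decay. The second shows that a small $\rho$ forces them to spread.

\begin{lemma}\label{lem:decay}
For every bounded $g\ge0$, $\ \|\cL^ng\|_\infty\le C\|g\|_\infty/(\rho n)$.
\end{lemma}

\emph{Proof.} By \eqref{dual}, we must show that $r^n\Pb_y(\tau>n)\le C/(\rho n)$ for all $y$. This is immediate if $\rho\le108/n$, so suppose that $\rho>108/n$. If $\kappa<108\delta$, then $\rho\le108\delta$. Hence $\delta>1/n$, which forces $\phi>2$, and $r^n\le e^{-n\delta/3}\le C/(\rho n)$.

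There remains the case $\rho=\kappa\ge108\delta$. By Markov's inequality it suffices to prove
\begin{equation}\label{Etau}
\sup_y\E_y\tau\le C/\kappa.
\end{equation}
If the median is nonnegative, a step with $\xi_i=-1$ and $\eps_{i+1}\ge0$ kills the chain, and $\E_y\tau\le5$. Assume that the median is $-1$, so that $\zeta$ has median zero.

Write $G=1-U$. While the chain is alive, $G<1$. A step with a plus sign sends $G$ to $(\phi-2+G+\zeta)/\phi$. A step with a minus sign kills the chain if $\zeta\ge G$. Divide the steps after $U_1$ into \emph{rounds}, each consisting of $l\ge0$ plus signs followed by one minus sign. The value $l$ has probability $2^{-l-1}$.

Consider a round with $l\ge1$ that starts alive. Label its shifted innovations backwards as $\zeta^{(0)},\dots,\zeta^{(l)}$, so that $\zeta^{(0)}$ belongs to the minus step. Solving the recursion for $G$, we see that the chain is killed by the end of the round if
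\begin{equation}\label{kill}
\zeta^{(0)}-\phi^{-1}\zeta^{(1)}\ \ge\ \phi^{-l}+2\delta+\sum_{i=2}^l\phi^{-i}\zeta^{(i)}.
\end{equation}
Put $\gamma=\kappa/54\ge2\delta$, and let $m$ be the largest integer with $\phi^{-m}\ge\gamma$. Then $m\ge3$ and $m\kappa\le54$. Fix $1\le l\le m$.

We first show that the sum in \eqref{kill} is at most $\gamma$ with probability at least $c$. Among the indices $2\le i\le l$, require $\zeta^{(i)}\le0$ for $i\le15$ and $\zeta^{(i)}\le1$ for $i>15$. Since $\Pb(\zeta>1)\le\min(\kappa,1/2)$, this event has probability at least $2^{-15}e^{-2m\kappa}\ge c$. Also $\E(\zeta_+\mid\zeta\le1)\le2\kappa$. Given the event, the mean of $\sum_{i=2}^l\phi^{-i}\zeta^{(i)}_+$ is therefore at most $4(2/3)^{15}\kappa\le\gamma/2$. Markov's inequality gives the claim.

The left side of \eqref{kill} is independent of that sum. For $x>0$, it is at least $x/3$ on each of the events $\{\zeta^{(0)}\ge x,\ \zeta^{(1)}\le0\}$ and $\{\zeta^{(0)}\ge0,\ \zeta^{(1)}\le-x\}$. One of these has probability at least $\Pb(|\zeta|\ge x)/4$. Take $x=x_l:=9\phi^{-l}$ and note that $\phi^{-l}+2\delta+\gamma\le x_l/3$. Thus \eqref{kill} has probability at least $c\,\Pb(|\zeta|\ge x_l)$.

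Since $m\delta\le C$, we have $2^{-l}\ge c\phi^{-l}$ for $l\le m$. Moreover $x_1\ge1$, $x_m\le\kappa/2$ and $x_{l-1}-x_l\le2x_l$. Whatever the state at its start, a round therefore kills the chain with probability at least
\[
c\sum_{l=1}^mx_l\,\Pb(|\zeta|\ge x_l)\ \ge\ c\int_{\kappa/2}^1\Pb(|\zeta|\ge x)\,dx\ \ge\ c\kappa .
\]
The expected number of rounds that start alive is then at most $C/\kappa$. The length of a round has mean two and is independent of the earlier rounds. This proves \eqref{Etau}. \hfill$\square$

\medskip
For $0<u<1$, choose $b(u)$ with $\Pb\{|\zeta|>b(u)\}=u/2$. Integrating the quantile function gives
\begin{equation}\label{quant}
\int_0^1\min\{1,b(u)\}\,du\le2\kappa.
\end{equation}

\begin{lemma}\label{lem:spread}
Let $Z_j=\phi|Z_{j-1}|+\eps_j$ for $1\le j\le n$, where $Z_0$ is independent of these innovations. Fix a level $\ell>0$ with $|A_\ell|>0$, and write $u=u(\ell)$ and $b=b(u)$. The law of $Z_n$ is the sum of a measure of mass at most $C(e^{-cnu}+1/n)$ and a measure with density at most $C\min(1,b+\rho)/|A_\ell|$.
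\end{lemma}

\emph{Proof.} The restriction of $\min(f,\ell)$ to $\{x:|x+1|\le b\}$ has mass at least $u/2$. Let $h$ be this restriction normalized to a density. Then $(u/2)h\le f$, and $h\le2\ell/u\le2/|A_\ell|$ by (d). We may thus mark each index independently with probability $u/2$, in such a way that a marked innovation has density $h$.

Let $m\ge0$ be the largest integer with $12\phi^m(b+\rho)\le1$, and put $m=0$ if there is none. Then
\begin{equation}\label{m}
\phi^{-m}\le36\min(1,b+\rho),\qquad m\le C\log n,\qquad m\kappa\le1/12.
\end{equation}
Call an index $j$ \emph{good} if $\sum_{i=1}^m\phi^{-i}|\zeta_{j+i}|\le8\rho$. If $m=0$, every index is good. If $m\ge1$, then $\kappa<1$ and the median is $-1$. In that case a union bound for the events $|\zeta_{j+i}|>1$, and Markov's inequality for the sum of the truncated terms, show that $j$ is good with probability at least $1-m\kappa-1/4\ge1/2$.

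Suppose that $j$ is good, and let $J$ be an interval of length $2b$. Define $F_0(x)=x$ and $F_i(x)=\phi|F_{i-1}(x)|-1+\zeta_{j+i}$. We claim that $0\in F_i(J)$ for at most one $i\in\{0,\dots,m-1\}$. Indeed, let $F_i(x)=0$ with $x\in J$, and put $d_s=\big||F_s(x)|-1\big|$. Then
\[
d_{i+1}\le|\zeta_{j+i+1}|,\qquad d_{s+1}\le\phi d_s+\delta+|\zeta_{j+s+1}|.
\]
So $d_s\le\phi^m(2\delta+8\rho)$ for $i<s\le m$. Since $F_s$ has Lipschitz constant $\phi^s$, every $x'\in J$ satisfies
\[
|F_s(x')|\ge1-\phi^m(2b+2\delta+8\rho)\ge1-10/12>0 .
\]
This proves the claim. Consequently $F_m$ is at most two-to-one on $J$, with slopes $\pm\phi^m$.

Cut $\{1,\dots,n\}$ into blocks of length $\lceil2/u\rceil+m$, ignoring any remainder. A block \emph{succeeds} if one of its first $\lceil2/u\rceil$ indices is marked and the first such index is good. Blocks succeed independently, each with probability at least $(1-e^{-1})/2>1/4$. By \eqref{m}, the probability that none succeeds is at most
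\[
(3/4)^{\lfloor n/(3/u+m)\rfloor}\le C(e^{-cnu}+1/n).
\]

Now consider the event that $j$ is the first marked index of the first successful block. It is determined by the marks and by the innovations other than $\eps_j$. Condition on these and on $Z_0$. Then $Z_j$ lies in an interval of length $2b$ and has density at most $2/|A_\ell|$. By the claim, $Z_{j+m}$ has density at most $4\phi^{-m}/|A_\ell|$. By (a), the remaining steps multiply this bound by at most $3$. Averaging over the conditioning, summing over $j$ and using \eqref{m} proves the lemma. \hfill$\square$

\medskip
To finish, fix $\ell$. Apply Lemma \ref{lem:spread} to the steps from $z_{k-2n}$ to $z_{k-n}$, and Lemma \ref{lem:decay} to the last $n$ steps. By (a), apart from a measure of mass at most $C(e^{-cnu}+1/n)$, the law of $\phi|z_k|$ has density at most $C\min\{1,b(u)+\rho\}/(\rho n|A_\ell|)$. Hence \eqref{layer} and \eqref{quant} give
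\[
R_k^*(f)\le C\int_0^1\Big[e^{-cnu}+\frac1n+\frac{\min\{1,b(u)\}+\rho}{\rho n}\Big]du\le\frac Cn .\tag*{$\square$}
\]

\subsection{Proofs of Theorem \ref{thm:main}: Lower Bound, and of Proposition \ref{prop:explicit}}

Let $1<\phi<2$ and $w=2-\phi$, and let the innovations have the density $g_\phi$ of Section \ref{sec:example}. Then $v_i=-\eps_i$ is uniform on $[1-w,1]$, and $X_i=|z_i|$ satisfies
\[
X_i=T_{v_i}(X_{i-1}),\qquad T_v(x)=|\phi x-v|.
\]
Each $T_v$ maps $[0,1]$ into itself, and $X_0\in[0,1]$. Also $\omega_{g_\phi}(x)=(1-|x|/w)_+$.

The function $x\mapsto\E T_{v_1}(x)$ is convex and equals $\phi/2$ at both $0$ and $1$. Hence $\E X_k\le\phi/2$ and $R_k^*(g_\phi)\ge1-\phi^2/(2w)$. With (e), this proves Proposition \ref{prop:explicit}.

\begin{lemma}\label{lem:trap}
There are absolute constants $c$ and $C$ such that $R_k^*(g_\phi)\ge cw$ whenever $k\ge C/w$.
\end{lemma}

\emph{Proof.} We have $R_k^*(g_\phi)\ge\Pb(X_k\le w/4)/2$. By the Markov property, it suffices to find $N\le C/w$ such that $\Pb(X_N\le w/4\mid X_0=x)\ge cw$ for all $x\in[0,1]$.

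\emph{Case 1: $w\le2^{-9}$.} The variable $X_1$ has density at least $1/w$ on an interval of length at least $w/2$. Condition on $v_2,v_3,\dots$. If a law has density at least $\beta$ on an interval $J$, its image under $T_v$ has density at least $\beta/2$ on the interval $T_v(J)$. We follow the images of the first interval.

If $|J|\le1/8$, two consecutive maps cannot both fold $J$. Indeed, after a fold the image lies in $[0,1/4]$, where $\phi x<v$. Two steps therefore multiply the length by at least $\phi^2/2>3/2$. Since $(3/2)^{12}>128$ and $64w\le1/8$, after $24$ steps the image contains an interval $J'$ of length $64w$.

Choose the integer $j$ with $1/32<2^jw\le1/16$. Then $J'$ contains a dyadic interval of length $2^{-j}$. The $j$th iterate of $T(x)=|2x-1|$ maps this dyadic interval onto $[0,1]$. As $|T_v-T|\le w$ on $[0,1]$, the composition of the next $j$ maps differs from $T^j$ by at most $2^jw\le1/16$. By continuity, it maps $J'$ onto a set containing $[1/16,15/16]$. One further step gives an image containing $[0,1/2]$.

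With $N=26+j$, the density of $X_N$ on $[0,1/2]$ is thus at least $2^{-25-j}/w\ge2^{-21}$. This gives the required bound.

\emph{Case 2: $w>2^{-9}$.} Let $K_i\subset[0,1]$ be the interval of points that can be reached from $x$ in $i$ steps, as $v_1,\dots,v_i$ range over $[1-w,1]$. If $0\notin K_{i+1}$, then $|K_{i+1}|=\phi|K_i|+w$. So $0\in K_i$ for some $i\le1/w+1$, and then $1\in K_{i+1}$. Further, if $K_i\supset[1-a,1]$ with $0\le a\le1$, then $K_{i+1}\supset[(1-a-w)_+,1]$. Hence $K_N=[0,1]$ for $N=2^{11}$.

Choose values of $v_1,\dots,v_N$ that lead from $x$ to $0$. Changing each by at most $2^{-N-2}w$ keeps $X_N\le w/4$. The random $v_i$ all fall within these tolerances with probability at least $2^{-N(N+2)}$, an absolute constant. \hfill$\square$

\medskip
By Theorem \ref{thm:exact}(i), $\cR_k(\phi)\ge1/(3k)$. This proves the lower bound of Theorem \ref{thm:main} if $\phi\ge2$ or $k<C/(2-\phi)$. In the remaining case, combine it with Lemma \ref{lem:trap} and (e). \hfill$\square$

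\subsection{Proof of Theorem \ref{thm:rules}}

We first show that there is $c_\phi>0$ such that, for all symmetric $f$ and all $x>0$,
\begin{equation}\label{small}
\Pb(|S_k|<2x)\le2\exp\{-c_\phi(k+1)\Pb(|\eps|\ge x)\}.
\end{equation}
Let $I_i=[x\phi^i,x\phi^{i+1})$. For $1\le j\le k+1$, say that $j$ occupies cell $i$ if $|\eps_j|\ge x$ and $\phi^j|\eps_j|\in I_i$. This has probability $p_{ji}=\Pb(|\eps|\in I_{i-j})$ for $i\ge j$, and $p_{ji}=0$ otherwise. The sums $P_i=\sum_jp_{ji}$ satisfy $P_i\le1$ and $\sum_iP_i=(k+1)\Pb(|\eps|\ge x)$. Let $M$ be the number of occupied cells.

Fix an integer $B$ with $\phi^{B-1}\ge4$ and condition on the magnitudes $|\eps_j|$. Take one term from the $B$th, $2B$th, \dots\ occupied cell. This gives $\lfloor M/B\rfloor$ magnitudes $\phi^j|\eps_j|$, the first at least $4x$ and each at least four times the preceding one. Different choices of their signs give sums at least $4x$ apart. Given the other signs, at most one choice has $|S_k|<2x$. Thus $\Pb(|S_k|<2x)\le2\E\theta^M$, where $\theta=2^{-1/B}$.

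Select each cell independently with probability $1-\theta$. Then $\E\theta^M$ is the probability that no selected cell is occupied. Conditioning on the selection gives
\[
\E\theta^M\le\E\exp\Big(-\sum_{i\text{ selected}}P_i\Big)=\prod_i\{1-(1-\theta)(1-e^{-P_i})\}\le\exp\Big(-\frac{1-\theta}2\sum_iP_i\Big).
\]
This proves \eqref{small}.

(i) The error of Rule 2 is $\Pb(\phi|z_k|<2|\eps|)$. Use (b), and apply \eqref{small} with $x=|\eps|$. The tail function of $|\eps|$, evaluated at $|\eps|$, is uniform on $(0,1)$. The error is therefore at most $\int_0^12e^{-c_\phi(k+1)u}du\le C_\phi/k$.

(ii) For the upper bound, put $u=\log(k+1)/\{c_\phi(k+1)\}$. If $u\ge1/2$ there is nothing to prove. Otherwise choose $x$ with $\Pb(|\eps|\ge x)=u$. The error of $I(y_t>x)$ is
\[
\Pb(\eps>x)+\Pb(\phi|z_k|+\eps\le x)\le u+\Pb(\eps<-\phi|z_k|/2)+\Pb(\phi|z_k|\le2x).
\]
By (i) and \eqref{small}, this is at most $C_\phi\log(k+1)/k$.

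For the lower bound, take $f=h_L$ from \eqref{gL}. For $y>0$ we have $f(y-|x|)\ge f(y-x)$. By (b), $f_{k+1}$ is therefore at least the density of $\sum_{j=0}^{k+1}\phi^j\eps_j$ on $(0,\infty)$. Split that density according to which term exceeds, in absolute value, the sum of the absolute values of the others. These cases are disjoint, so for $0<3y/2\le e^L-1$,
\[
f_{k+1}(y)\ge\frac1{2L(\phi^{k+1}+3y/2)}\sum_{j=0}^{k+1}\Pb\Big(\sum_{i\ne j}\phi^i|\eps_i|<\frac y2\Big).
\]
Put $y=e^{vL}-1$ with $v\in(0,1)$ fixed, and let $L\to\infty$. Each probability tends to $v^{k+1}$, so $\liminf f_{k+1}(y)/f(y)\ge\frac23(k+2)v^{k+1}$. Since $f(y)\,dy=dv/2$, Fatou's lemma gives
\[
\liminf_{L\to\infty}R_k^0(h_L)\ge\frac12\int_0^1\min\Big\{1,\frac23(k+2)v^{k+1}\Big\}dv\ge\frac12\Big[1-\Big\{\frac{2(k+2)}3\Big\}^{-1/(k+1)}\Big].
\]
The right side is at least $c\log(k+1)/k$. Apply (e). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fixed}}

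(i) Choose $M$ with $\Pb(\sum_{i\ge1}\phi^{-i}|\eps_i|<M)\ge1/2$. We have $z_{j+1}\ge\eps_{j+1}$ and
\[
z_{j+1+l}\ge\phi^l\Big(z_{j+1}-\sum_{i\ge1}\phi^{-i}|\eps_{j+1+i}|\Big).
\]
Hence $\Pb(z_k\to\infty\mid z_0,\dots,z_j)\ge\Pb(\eps>M)/2>0$ for all $j$. L\'evy's zero--one law gives $z_k\to\infty$ almost surely. Then $R_k^*(f)\to0$ by (c) and bounded convergence.

(ii) By (a), $\phi|z_k|$ has density at most $(2/\phi)^{k+1}\|f\|_\infty$. By (c), $\int_0^\infty\omega_f\le2\E|\eps|$. This gives the first bound. In the symmetric case use $R_k^*(f)=\E\omega_f(S_k)$, where $S_k$ has density at most $\phi^{-k-1}\|f\|_\infty$.

(iii) For $\phi<2$, apply (e) to $g_\phi$ with $1-\eta\ge\lambda$. Lemma \ref{lem:trap} gives the bound for large $k$. It extends to all $k$ because $R_k^*(f)>0$ when $f$ is positive.

For $\phi\ge2$, fix an integer $L\ge1$ and put $w=2^{-2L-4}$. Apply (e) to the uniform density $g$ on $[-1-w,-1+w]$, and call the result $f$. We use \eqref{dual} for $f_k(y)=\cL^kf(y)$ with $|y|\le1/4$. Consider the event that all $k$ innovations come from $g$, and that each complete block of $L$ consecutive signs, in a fixed partition of $\xi_1,\dots,\xi_{k-1}$, contains a minus sign. It has probability at least $\{(1-\eta)(1-2^{-L})\}^k$. On it, every run of plus signs is shorter than $2L$.

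Write $G=1-U$. On this event $0<U_1\le3/4$. A plus step keeps $U$ positive and gives a new value $G'\ge(G-w)/2$. Starting from $G\ge1/4$, a run of fewer than $2L$ plus steps thus keeps $G\ge2^{-2L-2}-w>w$. The next minus step returns $U$ to $(0,3/4]$. By induction, $0<U_i<1$ for all $i\le k$.

The normal component of $f$ makes $f$ bounded away from zero on $[-1,1]$, and $\omega_f$ bounded away from zero on $[0,\phi/4]$. Hence
\[
R_k^*(f)\ge c_f\big\{(2/\phi)(1-\eta)(1-2^{-L})\big\}^k
\]
for some $c_f>0$. Take $\eta$ small and $L$ large. \hfill$\square$

\end{document}
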